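# Optimal Bias-Aware Inference under Performativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a deployed policy shifts its own training data, repeated risk minimization approaches the performatively stable point at a geometric rate $\rho^T$. Existing confidence regions for this point add a bias term of that size, so they need order $\log n$ rounds of $n$ samples to reach width $n^{-1/2}$. We determine how far any analysis of the same data can improve on this. Under the usual Lipschitz assumptions, the bias term is optimal. If the retraining map has $s$ derivatives, the optimal term is $\rho^{(s+o(1))T}$. For analytic maps in dimension $d$, and for every Gevrey class, it is
$$\rho^{(\kappa_d+o(1))T^{1+1/d}},\qquad \kappa_d=\tfrac{d}{d+1}(d!)^{1/d}.$$
For these maps, an explicit number $T^*\asymp(\log n)^{d/(d+1)}$ of rounds is necessary and sufficient for root-$n$ inference. Beyond this threshold we find the minimax confidence radius with its exact constant: the effective sample size is $n(T-T^*)$. The optimal regions need no policy perturbation or score estimation.

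## 1 Introduction

Predictions that guide decisions often change the population they describe. Perdomo et al. [2020] model this by a map $\mathcal D(\theta)$ from the deployed policy $\theta\in\mathbb R^d$ to the distribution of the data. A policy is *performatively stable* if retraining returns it unchanged:
$$\theta_{\rm PS}=\arg\min_\theta\mathbb E_{z\sim\mathcal D(\theta_{\rm PS})}\ell(z;\theta).$$
Repeated risk minimization (RRM) converges to $\theta_{\rm PS}$ when the retraining map contracts by a factor $\rho<1$.

Li et al. [2025] build confidence regions for $\theta_{\rm PS}$ from $T$ rounds of RRM with $n$ samples per round. They first cover the population iterate $\theta_T$, and then enlarge the region by a bound on $\|\theta_T-\theta_{\rm PS}\|$. This *bias-aware* region has radius of order $n^{-1/2}+\rho^T$. More data and prediction-powered inference (PPI) reduce the first term. Only further rounds reduce the second, and in policy applications a round can be a whole budget cycle.

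The distance from $\theta_T$ to $\theta_{\rm PS}$ can really be of order $\rho^T$. However, the trajectory also carries information about where it is heading. We ask for the **smallest valid confidence region that can be computed from the RRM data**.

**Our contributions.** We answer this question with matching upper and lower bounds.

(1). We identify the optimal bias term, and hence the number of rounds needed for root-$n$ inference. Write $T_1(n)=\log n/(2\log(1/\rho))$. The exponents and round counts below are sharp up to factors $1+o(1)$.

| Retraining map | Optimal bias term | Rounds for radius $n^{-1/2}$ |
|---|---|---|
| Lipschitz | $\rho^{T}$ | $T_1(n)$ |
| $s$ derivatives | $\rho^{sT}$ | $T_1(n)/s$ |
| Analytic or Gevrey | $\rho^{\kappa_dT^{1+1/d}}$ | $(T_1(n)/\kappa_d)^{d/(d+1)}$ |

The last row is the main result. Its lower bound is realized by maps that are polynomial near the trajectory.

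(2). In the last two rows, we obtain the exact minimax radius beyond the threshold. It is the radius one would get by discarding the rounds before the threshold and using all later rounds with full efficiency. We also show that PPI and policy perturbation cannot reduce the order of the threshold.

### 1.1 Related Work

**Inference in performativity.** The bias-aware region is due to Li et al. [2025, Section 3.2]. The extension by Gao et al. [2026] keeps the term $\rho^T$. Zhang et al. [2026] prove that the empirical iterate is efficient for the population iterate at a fixed round. Cutler et al. [2024] find the optimal covariance $\Omega$ per sample for $\theta_{\rm PS}$ and attain it by stochastic approximation with many small updates. We study few large updates, where the attainable covariance becomes $\Omega/(n(T-T^*))$. Our criterion is that of fixed-length bias-aware inference [Donoho, 1994; Armstrong and Kolesár, 2018].

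**Lower bounds for retraining.** Khorsandi et al. [2024] show that the geometric convergence rate of RRM is tight. That result concerns the iterates, whereas we allow every estimator computed from the data. Anagnostides et al. [2026] and Farina and Perdomo [2026] bound the number of deployments when policies can be chosen freely.

**Extrapolation.** Cancelling geometric error terms by a linear filter is classical [Shanks, 1955; Sidi, 2017], and regularized versions tolerate noise [Scieur et al., 2016]. For noiseless scalar iterations, acceleration to any fixed order is known [Overholt, 1965], and $\rho^{T^2/2}$ is the familiar rate of Richardson extrapolation at geometric nodes. The spectrum of the composition operator used below is also classical. The exponent $1+1/d$ appears in bounds for determinants of analytic transfer operators [Ruelle, 1976; Fried, 1986], and $\kappa_d$ appears in the eigenvalue bounds of Bandtlow and Jenkinson [2007]. To our knowledge, the minimax exponent for an unknown nonlinear map with $d\ge2$, its validity beyond analytic maps, and the exact statistical threshold and radius are new.

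## 2 Background

**Repeated risk minimization.** Let $G(\theta)=\arg\min_{\theta'}\mathbb E_{z\sim\mathcal D(\theta)}\ell(z;\theta')$ be the retraining map. The population trajectory is $\theta_{t+1}=G(\theta_t)$. The observed trajectory starts at $\hat\theta_0=\theta_0$. In round $t=0,\dots,T-1$, we draw $n$ independent samples from $\mathcal D(\hat\theta_t)$, and $\hat\theta_{t+1}$ minimizes their empirical risk.

**Theorem 2.1** (Perdomo et al. [2020, Theorem 3.5]). *Suppose that $\ell(z;\cdot)$ is $\gamma$-strongly convex, that $\nabla_\theta\ell$ is $\beta$-Lipschitz in each of $z$ and $\theta$, and that $W_1(\mathcal D(\theta),\mathcal D(\theta'))\le\varepsilon\|\theta-\theta'\|$. Then $G$ is $(\varepsilon\beta/\gamma)$-Lipschitz.*

The noise of one round is described by the sandwich covariance
$$\Sigma(\theta)=H(\theta)^{-1}\operatorname{Cov}_{\mathcal D(\theta)}\big(\nabla\ell(z;G(\theta))\big)H(\theta)^{-1},\qquad H(\theta)=\mathbb E_{\mathcal D(\theta)}\nabla^2\ell(z;G(\theta)).$$
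We set $A=\nabla G(\theta_{\rm PS})$ and $\Omega=(I-A)^{-1}\Sigma(\theta_{\rm PS})(I-A)^{-\top}$.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and for operator norms of multilinear maps, and $\mathcal B(x,r)$ for an open ball. There are $N_j=\binom{j+d-1}{d-1}$ monomials of degree $j$ in $d$ variables. We fix $\delta\in(0,1/2)$, and $q_\delta^2$ is the $(1-\delta)$-quantile of $\chi^2_d$. Constants $c,C>0$ depend only on $d$, $\delta$ and the parameters of the model class.

## 3 Optimal Inference for the Performative Stable Point

Fix $\rho\in(0,1)$, $B,\sigma>0$, an order $s\in\{1,2,\dots,\infty\}$, and numbers $1\le L_2\le L_3\le\cdots$. When $s=\infty$, we require
$$\log L_j=o(j^d).\tag{1}$$

**Assumption 3.1.**

(a). (*Contraction*) The conditions of Theorem 2.1 hold with $\varepsilon\beta/\gamma\le\rho$, and $\|\theta_0-\theta_{\rm PS}\|\le B$.

(b). (*Noise*) $\Sigma(\theta_{\rm PS})\preceq\sigma^2I$, and the regularity conditions of Assumption A.1 hold.

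(c). (*Smoothness*) If $s\ge2$, then $G$ is $C^s$ on $\mathcal B(\theta_0,2B+1)$, with $\|D^jG\|\le j!\,L_j^{j-1}$ there for all integers $2\le j\le s$.

Bounded $L_j$ gives the analytic classes, and polynomially growing $L_j$ gives the Gevrey classes. By the implicit function theorem, $G$ is analytic whenever $(\theta,\theta')\mapsto\mathbb E_{\mathcal D(\theta)}\nabla\ell(z;\theta')$ is.

Let $\mathcal P_s$ be the set of instances $(\ell,\mathcal D)$ satisfying Assumption 3.1. Let $\mathcal G_s$ be the set of $\rho$-Lipschitz maps of $\mathbb R^d$ that satisfy (c) and have their fixed point within $B$ of $\theta_0$. The *minimax radius* is
$$R_s(n,T)=\inf\Big\{r:\ \text{some estimator }\tilde\theta\text{ has }\inf_{\mathcal P_s}\mathbb P\big(\|\tilde\theta-\theta_{\rm PS}\|\le r\big)\ge1-\delta\Big\},$$
where estimators may use all $nT$ observations.

### 3.1 The Optimal Bias Term

Without extra smoothness, the term used by Li et al. is optimal up to a constant.

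**Proposition 3.2.** *For all $n,T\ge1$, $R_1(n,T)\ge c\rho^T$.*

For smoother maps, define
$$E_s(T)=sT\quad(s<\infty),\qquad E_\infty(T)=\kappa_dT^{1+1/d}.$$
Asymptotically, $E_\infty(T)$ is the sum of the degrees of the $T$ lowest-degree monomials in $d$ variables.

**Theorem 3.3** (Optimal bias term). *Let $2\le s\le\infty$. As $T\to\infty$, uniformly in $n\ge1$,*
$$\rho^{(1+o(1))E_s(T)}\ \le\ R_s(n,T)\ \le\ \rho^{(1+o(1))E_s(T)}+CT^{1/4}n^{-1/2}.$$

**Remark 3.4.** Condition (1) cannot be weakened to $\log L_j=O(j^d)$. If $L_j=e^{aj^d}$ for a sufficiently large constant $a$, then the minimax radius is at least $\frac14\rho^{E_\infty(T)/2}$ for large $T$.

**Extrapolation along the trajectory.** The upper bound rests on the next lemma. For an integer $2\le k\le s$, let $t_k$ be the least integer $t\ge0$ with $B\rho^t\le\rho/(2kL_k)$. Put
$$K_k=\sum_{j=1}^{k-1}N_j,\qquad b_k(t)=4^{K_k}\rho^{\,k(t-t_k)-\binom{k+d}{d+1}},\qquad \Gamma=\prod_{j\ge1}\Big(\frac{1+\rho^j}{1-\rho^j}\Big)^{N_j}<\infty .$$

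**Lemma 3.5.** *Let $G\in\mathcal G_s$, let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A$, and let*
$$\pi(w)=\prod_{\alpha\in\mathbb N^d,\ 1\le|\alpha|<k}(1-\lambda^\alpha w)=\sum_{i=0}^{K_k}\pi_iw^i .$$
*The $\pi_i$ are real, and $1\le\sum_i|\pi_i|\le\Gamma\min\{1,|\pi(1)|\}$. Suppose $h:\mathbb R^d\to\mathbb R^d$ is $C^k$ on $\mathcal B(\theta_0,2B+1)$, with $\|D^jh\|\le2\,j!\,L_k^{j-1}$ there for $1\le j\le k$. Then, for all $t\ge t_k+K_k$,*
$$\Big\|\sum_{i=0}^{K_k}\pi_i\big(h(\theta_{t-i})-h(\theta_{\rm PS})\big)\Big\|\le b_k(t).$$

Thus $h(\theta_{\rm PS})$ is nearly a weighted sum of values of $h$ along the trajectory. The total absolute weight is at most $\Gamma$ **for every order $k$**, so raising the order does not further amplify noise.

For large $m$, let $b(m)=b_k(m-1)$, where $k\le s$ is the largest integer with $t_k+K_k\le m-1$. Then
$$b(m)=\rho^{(1+o(1))E_s(m)}.\tag{2}$$
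This is immediate for finite $s$. For $s=\infty$, we have $K_k\sim k^d/d!$, and $t_k=o(k^d)$ by (1). Hence $k\sim(d!\,m)^{1/d}$, and the exponent is asymptotic to $km-k^{d+1}/(d+1)!\sim E_\infty(m)$.

**The estimator.** The weights $\pi_i$ are unknown, but we never need to estimate them. Given $m\le T$, choose $\hat G\in\mathcal G_s$ that minimizes
$$\max_{t\le m}\|\hat\theta_t-\hat G^{\,t}(\theta_0)\|\tag{3}$$
to within $n^{-1/2}$. Let $\phi_t=\hat G^{\,t}(\theta_0)$, and let $\phi_\infty$ be the fixed point of $\hat G$. Applying Lemma 3.5 to $h=G-\hat G$ shows that $\phi_\infty$, with $m=T$, attains the upper bound of Theorem 3.3.

Problem (3) is not convex. A convex program, similar to classical vector extrapolation, loses at most a constant factor in the exponent.

**Proposition 3.6.** *Let $K=K_k$ and $u=T-2K\ge t_k$. Among $w\in\mathbb R^{K+1}$ with $\sum_iw_i=1$ and $\|w\|_1\le\Gamma$, let $\hat w$ minimize*
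$$\max_{0\le j\le K}\Big\|\sum_{i=0}^Kw_i(\hat\theta_{u+i+j}-\hat\theta_{u+i})\Big\|.$$
*Then*
$$\Big\|\sum_i\hat w_i\hat\theta_{u+i}-\theta_{\rm PS}\Big\|\le3\Gamma^2\Big(b_k(T-K)+\max_{u\le t\le T}\|\hat\theta_t-\theta_t\|\Big).$$

For $k=s<\infty$, the bias here is $O(\rho^{sT})$. For $s=\infty$, the choice $k\sim(d!\,T/(d+2))^{1/d}$ gives an exponent asymptotic to $(d+2)^{-1/d}E_\infty(T)$.

### 3.2 Central Limit Theorem and the Exact Radius

Let $T_s(n)$ solve $\rho^{E_s(T)}=n^{-1/2}$. These are the round counts in the table. We now consider horizons with
$$\liminf_{n\to\infty}T/T_s(n)>1,\qquad T=o(n).\tag{4}$$

Fit (3) using the smallest $m$ with $b(m)\le n^{-1/2}$. By (2), $m\sim T_s(n)$. Subtract the fitted transient from the later iterates:
$$y_t=\hat\theta_t-(\phi_t-\phi_\infty),\qquad m<t\le m+J^2,\qquad J=\lfloor\sqrt{T-m}\rfloor .$$
Let $\tilde\theta$ be the mean of these $y_t$. Split them into $J$ consecutive blocks of length $J$, with means $\bar y_j$, and form the usual batch-means estimator
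$$\hat\Omega=n\sum_{j=1}^J(\bar y_j-\tilde\theta)(\bar y_j-\tilde\theta)^\top .$$

**Theorem 3.7** (Central limit theorem). *Let $2\le s\le\infty$ and assume (4). Along any sequence of instances in $\mathcal P_s$ whose matrices $\Omega$ converge to some $\Omega_\infty$,*
$$\sqrt{n(T-T_s(n))}\,(\tilde\theta-\theta_{\rm PS})\xrightarrow{D}\mathcal N(0,\Omega_\infty),\qquad\hat\Omega\xrightarrow{P}\Omega_\infty .$$

When $\Omega_\infty$ is nonsingular, the Wald ellipsoid therefore has exact asymptotic coverage for $\theta_{\rm PS}$, with no enlargement. The next theorem shows that the loss of $T_s(n)$ rounds is unavoidable.

**Theorem 3.8** (Exact minimax radius). *Let $2\le s\le\infty$ and assume (4). Then*
$$R_s(n,T)=(1+o(1))\,\frac{\sigma q_\delta}{(1-\rho)\sqrt{n\,(T-T_s(n))}} .$$

**Corollary 3.9** (Number of rounds). *For $2\le s\le\infty$ and any fixed $C_0>0$, the least $T$ with $R_s(n,T)\le C_0n^{-1/2}$ is $(1+o(1))T_s(n)$.*

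Indeed, $R_s(n,T)$ is nonincreasing in $T$. For fixed $\tau\in(0,1)$, Theorem 3.3 gives $\sqrt nR_s\to\infty$ when $T\sim(1-\tau)T_s(n)$. Theorem 3.8 gives $\sqrt nR_s\to0$ when $T\sim(1+\tau)T_s(n)$.

## 4 Prediction-Powered Inference and Policy Perturbation

Li et al. use two further sources of information: unlabeled data with an annotating model $f$, and samples at the perturbed policies $\hat\theta_t+\eta e_i$, $i=1,\dots,d$. To see what these can do for the bias, consider
$$y=G(\theta)+f(x)+\nu,\qquad\nu\sim\mathcal N(0,\sigma^2I),\qquad\ell((x,y);\theta)=\tfrac12\|y-\theta\|^2 .$$
Here $G\in\mathcal G_s$ is unknown. The feature $x$ has a fixed law and is independent of $\nu$, and $f(x)$ is centered with finite variance. The annotator can thus explain any fraction of the label variance below one.

Each round has $n$ labeled and at least $n$ unlabeled samples. The PPI update is
$$\hat\theta_{t+1}=\bar y+w_t(\bar f^{\,u}-\bar f),$$
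where bars denote that round's averages and $u$ marks the unlabeled sample. The weights $w_t\in[0,1]$ may depend on the data.

**Theorem 4.1.** *Let $2\le s\le\infty$. In this model, the minimax radius over $G\in\mathcal G_s$ obeys the following bounds as $T\to\infty$, uniformly in $n$, $\eta$ and the rule for $w_t$.*

*(a). It is at least $\rho^{(1+o(1))E_s(T)}$.*

*(b). Suppose each round also has up to $n$ labeled samples at each $\hat\theta_t+\eta e_i$, where $\eta\in(0,1]$ may depend on $n$ and $T$. For $s<\infty$, the bound in (a) still holds. For $s=\infty$, the radius is at least $\rho^{(d+1+o(1))E_\infty(T)}$.*

Even with both tools, root-$n$ inference for analytic maps therefore needs order $(\log n)^{d/(d+1)}$ rounds.

## 5 Conclusion

The geometric bias term is optimal for Lipschitz retraining maps, but smoothness allows it to be made superexponentially small. We have determined its optimal exponent, the resulting number of rounds, and the exact radius beyond that number.

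The results are asymptotic with $d$ and $\rho$ fixed, and $\Gamma$ grows quickly with $d$ and $1/(1-\rho)$. As usual in bias-aware inference, the class parameters are treated as known. The lower bounds concern the RRM protocol and do not restrict an analyst who can deploy arbitrary policies. We leave open the sharp constant under policy perturbation when $s=\infty$, and whether a convex program can attain $\kappa_d$.

## A Theoretical Details

Section A.1 states the remaining assumption. Sections A.2 and A.3 prove the upper and lower bounds of Section 3, and Section A.4 proves Theorem 4.1. We abbreviate $\theta_*=\theta_{\rm PS}$.

### A.1 Assumptions

**Assumption A.1.** For a fixed $M\ge\max\{1,\sigma\sqrt{d+2}\}$:

(a). $\beta\le M\gamma$, and $\nabla^2\ell(z;\cdot)$ exists and is $M\gamma$-Lipschitz.

(b). $\mathbb E_{\mathcal D(\theta)}\|\nabla\ell(z;G(\theta))\|^4\le(M\gamma)^4$ for all $\theta$.

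(c). $\Sigma(\cdot)$ is $M$-Lipschitz.

For $G\in\mathcal G_s$, the *Gaussian instance* of $G$ is $\ell(z;\theta)=\frac12\|z-\theta\|^2$ with $\mathcal D(\theta)=\mathcal N(G(\theta),\sigma^2I)$. Its retraining map is $G$, and it has $\beta=\gamma=1$, $\varepsilon\le\rho$ and $\Sigma\equiv\sigma^2I$. It therefore belongs to $\mathcal P_s$.

### A.2 Details of Section 3: Upper Bounds

#### A.2.1 Extrapolation

**Proof of Lemma 3.5.** Translate so that $\theta_*=0$. Write $K=K_k$, $L=L_k$ and $r=\rho/(2kL)$, so that $r\le Lr\le1/4$. The map $G$ sends the ball $\{\|x\|\le r\}$ into itself.

**Step 1: The coefficients.** Consider $P\mapsto P\circ A$ on homogeneous polynomials of degree $j$. Triangularizing $A$ shows that its characteristic polynomial is
$$Q_j(w)=\prod_{|\alpha|=j}(w-\lambda^\alpha).$$
In particular, $Q_j$ is real. With $Q=\prod_{j=1}^{k-1}Q_j$, we have $Q(w)=\sum_i\pi_iw^{K-i}$, so the $\pi_i$ are real. Since $\pi_0=1$ and $|\lambda^\alpha|\le\rho^{|\alpha|}$,
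$$1\le\sum_i|\pi_i|\le\prod_{j\ge1}(1+\rho^j)^{N_j},\qquad|\pi(1)|\ge\prod_{j\ge1}(1-\rho^j)^{N_j}.$$
This proves the first assertion.

**Step 2: A norm adapted to composition.** Let $\mathcal X_1$ consist of the functions $f:\{\|x\|\le r\}\to\mathbb C^d$ of the form
$$f(x)=\sum_{i=1}^{k-1}f_i[x,\dots,x]+f_k(x).$$
Here $f_i$ is symmetric and $i$-linear over $\mathbb R$ for $i<k$. The remainder satisfies $\|f_k(x)\|\le a\|x\|^k$ for some $a$, and $\|f_k\|$ denotes the least such $a$. This representation is unique. Define
$$\|f\|_{\mathcal X}=\sum_{i=1}^kr^i\|f_i\|,\qquad\mathcal X_j=\{f:f_1=\dots=f_{j-1}=0\}.$$
Taylor's theorem gives
$$\|G\|_{\mathcal X}\le\rho r+2Lr^2=\rho r(1+1/k),\qquad\|h-h(0)\|_{\mathcal X}\le4r\le1 .$$

Let $\mathcal Cf=f\circ G$. For $i<k$, expand $f_i[G,\dots,G]$ into terms $f_i[G_{l_1},\dots,G_{l_i}]$, and write $l=l_1+\dots+l_i$.

- If $l<k$, the term comes from an $l$-linear map of norm at most $\|f_i\|\prod_p\|G_{l_p}\|$. Symmetrizing does not increase this norm.
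- If $l\ge k$, the term is bounded by $\|f_i\|\prod_p\|G_{l_p}\|\cdot r^{l-k}\|x\|^k$.

In both cases its $\mathcal X$-norm is at most $\|f_i\|\prod_p(r^{l_p}\|G_{l_p}\|)$. Summing the terms gives
$$\|f_i[G,\dots,G]\|_{\mathcal X}\le\|f_i\|\,\|G\|_{\mathcal X}^i\le e\rho^ir^i\|f_i\|.$$
Also, $\|f_k(G(x))\|\le\rho^k\|f_k\|\|x\|^k$. Hence $\mathcal C$ maps $\mathcal X_j$ into itself with norm at most $e\rho^j$.

**Step 3: Removing one degree at a time.** For $j<k$, the operator $\mathcal C$ acts on $\mathcal X_j/\mathcal X_{j+1}$ coordinatewise by $P\mapsto P\circ A$. By the Cayley–Hamilton theorem, $Q_j(\mathcal C)$ maps $\mathcal X_j$ into $\mathcal X_{j+1}$. Each of its $N_j$ linear factors has norm at most $(e+1)\rho^j\le4\rho^j$ on $\mathcal X_j$.

Apply $Q_1(\mathcal C),\dots,Q_{k-1}(\mathcal C)$ to $h-h(0)$, in this order. The result lies in $\mathcal X_k$, so
$$\big\|\big(Q(\mathcal C)(h-h(0))\big)(x)\big\|\le4^K\rho^{\sum_{j<k}jN_j}(\|x\|/r)^k .$$
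Take $x=\theta_{t-K}$, for which $\|x\|/r\le\rho^{t-K-t_k}\le1$. The left side becomes the quantity in the lemma. The right side is at most $b_k(t)$, because
$$kK-\sum_{j=1}^{k-1}jN_j\le\sum_{j=0}^{k-1}(k-j)N_j=\binom{k+d}{d+1}.\qquad\square$$

**Lemma A.2** (Two trajectories). *Let $G,F\in\mathcal G_s$ have trajectories $\theta_t,\phi_t$ from $\theta_0$, with limits $\theta_*,\phi_\infty$. Suppose that $b(m)$ is defined and that $\|\theta_t-\phi_t\|\le\Delta$ for $t\le m$. Put $g_t=(\theta_t-\theta_*)-(\phi_t-\phi_\infty)$. Then*
$$\|\phi_\infty-\theta_*\|+\sum_{t\ge m}\|g_t\|\le C(\Delta+b(m)).$$

**Proof.** Let $\Delta'=\Delta+b(m)$, $h=G-F$ and $a_t=\theta_t-\phi_t$. Then
$$a_{t+1}=h(\theta_t)+F(\theta_t)-F(\theta_t-a_t),\qquad a_\infty=h(\theta_*)+F(\theta_*)-F(\theta_*-a_\infty).\tag{5}$$
The first identity gives $\|h(\theta_t)\|\le2\Delta$ for $t<m$. Apply Lemma 3.5 at $t=m-1$, with the order $k$ that defines $b(m)$. This gives $\|h(\theta_*)\|\le2\Gamma\Delta'$. The second identity then gives $\|a_\infty\|\le2\Gamma\Delta'/(1-\rho)$.

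Next let $u_t=h(\theta_t)-h(\theta_*)$ for $t\ge0$ and $u_t=0$ for $t<0$. Put $v_t=\sum_i\pi_iu_{t-i}$. For $t<m$, the preceding bounds give $\|v_t\|\le C\Delta'$. For $t\ge m$, Lemma 3.5 gives $\|v_t\|\le b(m)\rho^{t-m+1}$.

Write $1/\pi(w)=\sum_{i\ge0}c_iw^i$. On $|w|\le\rho^{-1/2}$, we have $|\pi(w)|\ge\prod_{j\ge1}(1-\rho^{j-1/2})^{N_j}>0$. Cauchy's estimate gives $|c_i|\le C\rho^{i/2}$, uniformly in $k$. Since $u_t=\sum_ic_iv_{t-i}$,
$$\sum_{t\ge m}\|u_t\|\le\sum_i|c_i|\sum_{t\ge m-i}\|v_t\|\le C\Delta'\sum_i(i+1)\rho^{i/2}\le C\Delta'.$$

Finally, $g_t=a_t-a_\infty$. Subtracting the identities in (5) gives
$$g_{t+1}=u_t+\big[F(\theta_t-a_\infty)-F(\theta_t-a_t)\big]+\big[F(\theta_t)-F(\theta_t-a_\infty)-F(\theta_*)+F(\theta_*-a_\infty)\big].$$
The four points in the last bracket lie within $2B$ of $\theta_0$, where $\|D^2F\|\le2L_2$. Thus
$$\|g_{t+1}\|\le\|u_t\|+\rho\|g_t\|+2L_2B\rho^t\|a_\infty\|.$$
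Summing this recursion, starting from $\|g_m\|\le C\Delta'$, finishes the proof. $\square$

**Proof of Proposition 3.6.** Let $\zeta=\Gamma\big(b_k(T-K)+\max_{u\le t\le T}\|\hat\theta_t-\theta_t\|\big)$ and $w_i^*=\pi_{K-i}/\pi(1)$. Apply Lemma 3.5 with $h$ the identity. It shows that $w^*$ is feasible and that
$$\Big\|\sum_iw_i^*\hat\theta_{u+i+j}-\theta_*\Big\|\le\zeta\qquad(0\le j\le K).$$
The optimal value is therefore at most $2\zeta$. With $Z_j=\sum_i\hat w_i\hat\theta_{u+i+j}$, this gives $\|\sum_jw_j^*Z_j-Z_0\|\le2\Gamma\zeta$. Exchanging the two sums gives $\|\sum_jw_j^*Z_j-\theta_*\|\le\Gamma\zeta$. Hence $\|Z_0-\theta_*\|\le3\Gamma\zeta$. $\square$

#### A.2.2 Sampling Error and the Central Limit Theorem

For the analysis, we continue the process beyond round $T$. Let $\mathcal F_t$ be generated by the rounds before $t$, and let $U_t=\sqrt n(\hat\theta_t-\theta_t)$.

**Lemma A.3.** *For $s\ge2$, uniformly over $\mathcal P_s$, $n$ and $t$, we have $\|U_t\|_{L^4}\le C$ and*
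$$U_{t+1}=AU_t+\xi_t+r_t,\qquad\|r_t\|_{L^2}\le C(n^{-1/2}+\rho^t).$$
*Here $\xi_t$ is $\mathcal F_{t+1}$-measurable, $\mathbb E[\xi_t\mid\mathcal F_t]=0$, $\operatorname{Cov}(\xi_t\mid\mathcal F_t)=\Sigma(\hat\theta_t)$, and $\|\xi_t\|_{L^4}\le C$.*

**Proof.** Rescale the loss so that $\gamma=1$. Let $\psi_t$ be the average gradient of batch $t$ at $G(\hat\theta_t)$. Given $\mathcal F_t$, it is an average of $n$ independent centered vectors, so $\|\psi_t\|_{L^4}\le Cn^{-1/2}$.

Put $\zeta_t=\sqrt n(\hat\theta_{t+1}-G(\hat\theta_t))$. Strong convexity gives $\|\zeta_t\|\le\sqrt n\|\psi_t\|$. Since $\|U_{t+1}\|\le\rho\|U_t\|+\|\zeta_t\|$, the bound on $U_t$ follows.

The first-order condition is $\sqrt n\psi_t+\bar H_t\zeta_t=0$, where $\bar H_t$ averages the empirical Hessian over the segment from $G(\hat\theta_t)$ to $\hat\theta_{t+1}$. The Hessians are bounded and Lipschitz, so $\|\bar H_t-H(\hat\theta_t)\|_{L^4}\le Cn^{-1/2}$. Set $\xi_t=-\sqrt nH(\hat\theta_t)^{-1}\psi_t$. By the Cauchy–Schwarz inequality, $\|\zeta_t-\xi_t\|_{L^2}\le Cn^{-1/2}$.

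Lastly, for every $y$,
$$\|G(y)-G(\theta_t)-A(y-\theta_t)\|\le C\|y-\theta_t\|^2+C\rho^t\|y-\theta_t\|.$$
This follows from Taylor's theorem if $\|y-\theta_t\|<1$, and from the Lipschitz bound otherwise. Taking $y=\hat\theta_t$ completes the proof. $\square$

**Proof of the upper bound in Theorem 3.3.** To make $\hat G$ measurable, choose it from a countable subfamily of $\mathcal G_s$ whose first $m$ iterates are dense among all such trajectories. Since the true map lies in $\mathcal G_s$,
$$\max_{t\le m}\|\phi_t-\theta_t\|\le n^{-1/2}\Big(1+2\max_{t\le m}\|U_t\|\Big).$$
By Lemma A.3, the right side has $L^4$ norm at most $Cm^{1/4}n^{-1/2}$. Lemma A.2 gives
$$\Big\|\,\|\phi_\infty-\theta_*\|+\sum_{t\ge m}\|g_t\|\,\Big\|_{L^4}\le C\big(m^{1/4}n^{-1/2}+b(m)\big).\tag{6}$$
Take $m=T$, and apply Markov's inequality and (2). $\square$

**Proof of Theorem 3.7.** By a subsequence argument, we may assume that $A$ and $\Sigma(\theta_*)$ converge. Call the latter limit $\Sigma_\infty$. Since $m\sim T_s(n)$, condition (4) gives $J^2\sim T-T_s(n)$ and $m=O(J^2)$.

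We have $\sqrt n(y_t-\theta_*)=U_t+\sqrt n\,g_t$. By (6),
$$\frac{\sqrt n}{J}\sum_{t\ge m}\|g_t\|=O_P(m^{1/4}/J)=o_P(1).\tag{7}$$
Summing the recursion of Lemma A.3 over any interval $\mathcal I$ of rounds gives
$$\Big\|\sum_{t\in\mathcal I}U_t-(I-A)^{-1}\sum_{t\in\mathcal I}\xi_t\Big\|_{L^2}\le C\big(1+|\mathcal I|n^{-1/2}\big).\tag{8}$$

**Step 1: The mean.** Use (7), (8) and $J^2=o(n)$ to obtain
$$J\sqrt n(\tilde\theta-\theta_*)=(I-A)^{-1}\frac1J\sum_{t=m+1}^{m+J^2}\xi_t+o_P(1).$$
The $\xi_t$ have bounded fourth moments. Also, $\mathbb E\|\Sigma(\hat\theta_t)-\Sigma_\infty\|\to0$ uniformly in $t\ge m$. The martingale central limit theorem, with Lyapunov's condition, gives the first claim.

**Step 2: The covariance.** Let $Y_j=\sqrt{nJ}(\bar y_j-\theta_*)$, so that $\hat\Omega=J^{-1}\sum_jY_jY_j^\top-\bar Y\bar Y^\top$. By Step 1, $\bar Y=O_P(J^{-1/2})$.

Let $W_j$ be $J^{-1/2}$ times the sum of the $\xi_t$ in block $j$. Equations (7) and (8) give
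$$\frac1J\sum_j\|Y_j-(I-A)^{-1}W_j\|^2=o_P(1).$$
Burkholder's inequality gives $\|W_j\|_{L^4}\le C$. The conditional mean of $W_jW_j^\top$ at the start of block $j$ tends to $\Sigma_\infty$ in $L^1$, uniformly in $j$. The deviations from these conditional means are martingale differences bounded in $L^2$. Hence $J^{-1}\sum_jW_jW_j^\top\xrightarrow{P}\Sigma_\infty$, and $\hat\Omega\xrightarrow{P}\Omega_\infty$ follows. $\square$

**Proof of the upper bound in Theorem 3.8.** Every instance has $\Omega\preceq\sigma^2(1-\rho)^{-2}I$. Fix $\tau>0$, and consider the ball around $\tilde\theta$ with $1+\tau$ times the stated radius. Suppose its coverage were below $1-\delta$ along some sequence of instances. Pass to a subsequence on which $\Omega$ converges. By Theorem 3.7, the limit superior of the noncoverage is at most $\mathbb P(\chi^2_d\ge(1+\tau)^2q_\delta^2)<\delta$. This is a contradiction. $\square$

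### A.3 Details of Section 3: Lower Bounds

We use Gaussian instances and the following two-point principle. If the data laws of two instances have total variation distance below $1-2\delta$, then the minimax radius is at least half the distance between their stable points. We bound total variation by Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

**Proof of Proposition 3.2.** Translate so that $\theta_0=Be_1$. Let $c_1=(1-2\delta)(1-\rho^2)/2$ and $a=c_1B\rho^T$. Compare
$$G_0(x)=\rho x,\qquad G_1(x)=\rho x+\rho\min\{a,(a-x_1)_+\}\,e_1 .$$
Both maps lie in $\mathcal G_1$, and their fixed points are $0$ and $\rho ae_1$.

Under $G_0$, for $t<T$, the first coordinate of $\hat\theta_t$ has mean $B\rho^t\ge2a$ and variance at most $\sigma^2/(n(1-\rho^2))$. The chain rule and Chebyshev's inequality give
$$\mathrm{KL}(P_0\|P_1)\le\frac{na^2}{2\sigma^2}\sum_{t<T}P_0\big(\hat\theta_{t,1}<a\big)\le\frac{2c_1^2}{(1-\rho^2)^2}.$$
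So $\mathrm{TV}\le(1-2\delta)/2$, and $R_1(n,T)\ge\rho a/2$. $\square$

#### A.3.1 A Perturbation That the Trajectory Does Not See

Translate so that $\theta_0=\mathbf 1/u$, where $u=2\sqrt d/B$ and $\mathbf 1=(1,\dots,1)$. Then $\|\theta_0\|=B/2$.

**Lemma A.4.** *Let $2\le s\le\infty$. For all large $m$, there are a positive diagonal matrix $\Lambda$, a function $h:\mathbb R^d\to\mathbb R$ and a number $S_m=\rho^{-(1+o(1))E_s(m)}$ such that:*

*(a). $\|\Lambda\|\le\rho-cm^{-2}$, and $\Lambda\to\rho I$ as $m\to\infty$.*

*(b). $h(0)=1$. The values $h_t=h(\Lambda^t\theta_0)$ vanish for $t<m$ and lie in $[0,1]$ for all $t$.*

*(c). $h$ is $S_m$-Lipschitz, and $\|D^jh\|\le j!\,S_m$ on $\mathcal B(0,3B+1)$ for all integers $2\le j\le s$.*

**Proof.** For finite $s$, take $\Lambda=\rho e^{-1/m}I$ and $h(x)=\chi(x/\|\Lambda^m\theta_0\|)$. Here $\chi$ is a smooth $[0,1]$-valued function that vanishes outside the unit ball and has $\chi(0)=1$. The claims hold with $S_m=C\rho^{-sm}$.

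Now let $s=\infty$. List the first $m+1$ multi-indices in order of degree as $\alpha_0=0,\alpha_1,\dots,\alpha_m$, and put $k=|\alpha_m|$. Since $|\alpha_i|\sim(d!\,i)^{1/d}$,
$$(k+1)^d\le Cm,\qquad\sum_{i=0}^m|\alpha_i|\sim E_\infty(m).$$

**Step 1: Separating the modes.** Let $\omega_l=m^{-1}(k+1)^{-l}$ and $\lambda_l=\rho^{1+\omega_l}$ for $l=1,\dots,d$. Then $\Lambda=\operatorname{diag}(\lambda)$ satisfies (a). Put
$$\mu_i=\lambda^{\alpha_i}=\rho^{|\alpha_i|+\alpha_i\cdot\omega}.$$
The number $m\,\alpha_i\cdot\omega\in[0,1)$ has base-$(k+1)$ digits $\alpha_i$. The exponents of the $\mu_i$ are therefore distinct multiples of $m^{-1}(k+1)^{-d}$. Consequently $|\mu_j-\mu_i|\ge cm^{-2}\mu_i$ for $i\ne j$, and
$$\prod_{i\ne j}|\mu_j-\mu_i|\ge(cm^{-2})^m\rho^{1+\sum_i|\alpha_i|}=\rho^{(1+o(1))E_\infty(m)}.\tag{9}$$

**Step 2: The polynomial.** Define
$$p(x)=\prod_{i=1}^m(1-\mu_i)\cdot\sum_{j=0}^m\frac{x^{\alpha_j}}{\prod_{i\ne j}(\mu_j-\mu_i)} .$$
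Since $\mu_0=1$, we have $p(0)=1$. Partial fractions give
$$\sum_{t\ge0}p(\Lambda^t\mathbf 1)\,w^t=\frac{w^m}{1-w}\prod_{i=1}^m\frac{1-\mu_i}{1-\mu_iw}.$$
The last product is a probability generating function. Hence $p(\Lambda^t\mathbf 1)$ vanishes for $t<m$ and always lies in $[0,1]$.

**Step 3: Derivatives.** Let $\Pi$ be the projection onto the closure of $\mathcal B(0,3B+1)$, and set $h(x)=p(u\,\Pi x)$. This satisfies (b). By (9), the absolute values of the coefficients of $p$ sum to at most $\rho^{-(1+o(1))E_\infty(m)}$. Moreover, $\|D^jx^\alpha\|\le j!\,(1+\|x\|)^{|\alpha|}$ for all $j$. This proves (c), since the additional factor $C^k$ is absorbed in the $o(1)$. $\square$

For $v\in\mathbb R^d$, let
$$G_v(x)=\Lambda x+v\,h(x).$$
Suppose that $m$ is large and $\|v\|S_m\le m^{-3}$. By (a) and (c), $G_v$ is $\rho$-Lipschitz and satisfies the derivative bounds of $\mathcal G_s$. Since $G_v(0)=v$, its fixed point $\theta_v$ satisfies
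$$\frac{\|v\|}{1+\rho}\le\|\theta_v\|\le\frac{\|v\|}{1-\rho},\qquad(I-\Lambda)\theta_v=v\,h(\theta_v)=\big(1+O(m^{-3})\big)v.\tag{10}$$
In particular $\|\theta_v-\theta_0\|\le B$, so $G_v\in\mathcal G_s$. Let $P_v$ be the data law of its Gaussian instance.

#### A.3.2 The Minimax Bounds

**Proof of the lower bound in Theorem 3.3.** Take $m=T$ and $\|v\|=T^{-3}/S_T$. Under $P_0$, we have $\mathbb E\|\hat\theta_t-\Lambda^t\theta_0\|^2\le C/n$. Since $h_t=0$ for $t<T$,
$$\mathrm{KL}(P_0\|P_v)=\frac{n\|v\|^2}{2\sigma^2}\sum_{t<T}\mathbb E_0\,h(\hat\theta_t)^2\le CT\|v\|^2\operatorname{Lip}(h)^2\le CT^{-5}.\tag{11}$$
This bound does not depend on $n$. By (10) and the two-point principle, $R_s(n,T)\ge\|v\|/4=\rho^{(1+o(1))E_s(T)}$. $\square$

**Proof of Remark 3.4.** Use the construction for finite $s$ with $m=T$ and $\|v\|=\rho^{E_\infty(T)/2}$. Choose a Gevrey bump $\chi$, with $\|D^j\chi\|\le C^j(j!)^2$. Young's inequality gives $jT\le E_\infty(T)/2+Cj^{d+1}$. Hence, for all $j\ge2$,
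$$\|v\|\,\|D^jh\|/j!\le\|v\|\,C^jj!\,\rho^{-jT}\le e^{Cj^{d+1}}.$$
This is at most $L_j^{j-1}$ when $a$ is large. Also, $\|v\|\operatorname{Lip}(h)\le T^{-3}$ for large $T$. Thus $G_v$ lies in the class, and (10) and (11) apply. $\square$

**Proof of the lower bound in Theorem 3.8.** Fix $\tau\in(0,1)$ and take $m=\lfloor(1-\tau)T_s(n)\rfloor$. Then $S_m\le n^{(1-\tau)/2+o(1)}$.

For a fixed $a\in\mathbb R^d$, put $v=a/\sqrt{n(T-m)}$. For large $n$, we have $\|v\|S_m\le m^{-3}$ and $\|v\|\le n^{-1/2}$. By (10) and $\Lambda\to\rho I$,
$$(1-\rho)\sqrt{n(T-m)}\;\theta_v\to a.\tag{12}$$

**Step 1: Reduction to a Gaussian shift.** Let $\tilde P_v$ be the law under which the samples of round $t$ have mean $\Lambda\hat\theta_t+vh_t$, in place of $\Lambda\hat\theta_t+vh(\hat\theta_t)$. Under $\tilde P_v$, we still have $\mathbb E\|\hat\theta_t-\Lambda^t\theta_0\|^2\le C/n$. The calculation in (11) gives
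$$\mathrm{KL}(\tilde P_v\|P_v)\le CT\|v\|^2S_m^2\le C\|a\|^2\frac{T}{T-m}\,n^{-\tau+o(1)}\to0 .$$
The variables $z_{t,i}-\Lambda\hat\theta_t$ are an invertible transformation of the data that does not depend on $a$. Under $\tilde P_v$, they are independent with laws $\mathcal N(vh_t,\sigma^2I)$. This is a Gaussian shift experiment for $a$ with information matrix $\iota\sigma^{-2}I$, where, by Lemma A.4(b),
$$\iota=\frac1{T-m}\sum_{t<T}h_t^2\le1 .$$

**Step 2: The Bayes bound.** Suppose that, along a subsequence,
$$(1-\rho)\sqrt{n(T-m)}\,R_s(n,T)<r'<r<\sigma q_\delta$$
for constants $r'$ and $r$. Take an estimator whose rescaled radius is at most $r'$, and multiply it by $(1-\rho)\sqrt{n(T-m)}$ to obtain $\hat a$. By (12) and Step 1, for every fixed $a$,
$$\liminf\tilde P_v(\|\hat a-a\|\le r)\ge1-\delta .$$
By Fatou's lemma, the same bound holds on average over the prior $a\sim\mathcal N(0,VI)$.

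The posterior is an isotropic Gaussian with variance at least $\sigma_V^2=(\sigma^{-2}+V^{-1})^{-1}$. A ball has the largest posterior mass when it is centered at the posterior mean. The average probability is therefore at most $\mathbb P(\sigma_V^2\chi_d^2\le r^2)$. For large $V$ this is below $1-\delta$, a contradiction.

We conclude that $\liminf(1-\rho)\sqrt{n(T-m)}\,R_s(n,T)\ge\sigma q_\delta$. By (4), $\limsup\,(T-m)/(T-T_s(n))\le1+O(\tau)$. Letting $\tau\downarrow0$ completes the proof. $\square$

### A.4 Details of Section 4

**Proof of Theorem 4.1.** Constants may now also depend on the variance of $f(x)$. We again compare $G_0$ and $G_v$ with $m=T$. Under $G_0$, the PPI update is
$$\hat\theta_{t+1}=\Lambda\hat\theta_t+\bar\nu+(1-w_t)\bar f+w_t\bar f^{\,u}.$$
Its noise has norm at most $\|\bar\nu\|+\|\bar f\|+\|\bar f^{\,u}\|$. Thus $\mathbb E_0\|\hat\theta_t-\Lambda^t\theta_0\|^2\le C/n$ for every rule $w_t$. The features have the same law under both maps, so only the labels contribute to the divergence. Hence (11) holds, which proves (a).

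For (b), the divergence gains at most
$$\frac{n\|v\|^2}{2\sigma^2}\sum_{t<T}\sum_{i=1}^d\mathbb E_0\,h(\hat\theta_t+\eta e_i)^2 .$$
This obeys the same bound as (11), provided that $h$ also vanishes at every $\Lambda^t\theta_0+\eta e_i$ with $t<T$. For finite $s$, the bump already does so, because these points are farther from the origin than $\Lambda^t\theta_0$.

For $s=\infty$, let $p$ be the polynomial of degree $k$ from Lemma A.4. Consider
$$\Phi(u)=\prod_{i=1}^dp(-u\eta e_i).$$
This is a polynomial of degree at most $dk$, with $\Phi(0)=1$. Let $u_0=2\sqrt d/B$. The extremal property of Chebyshev polynomials gives
$$|\Phi(0)|\le(3+\sqrt8)^{dk}\max_{[u_0,2u_0]}|\Phi|.$$
We can therefore choose $u\in[u_0,2u_0]$ with $|\Phi(u)|\ge6^{-dk}$.

Translate so that $\theta_0=\mathbf 1/u$, which keeps $\|\theta_0\|\le B/2$. On the closure of $\mathcal B(0,3B+1)$, set
$$h(x)=\frac{p(ux)}{\Phi(u)}\prod_{i=1}^dp\big(u(x-\eta e_i)\big),$$
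and extend $h$ by the projection $\Pi$. Then $h(0)=1$, and $h$ vanishes at all the required points.

The sum of the absolute values of a polynomial's coefficients is submultiplicative. The shift and scaling multiply this sum by at most $C^k$ in each factor. Hence Lemma A.4(c) holds for this $h$ with $S_T=\rho^{-(d+1+o(1))E_\infty(T)}$, uniformly in $\eta$. Taking $\|v\|=T^{-3}/S_T$ and applying the two-point principle proves (b). $\square$
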